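# Parsimonious Approximation by Real Exponentials Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of fitting $m$ equally spaced rational samples by $k$ real decaying exponentials, with free rates and amplitudes of either sign. For exact data and $m\ge 2k$, Prony's method decides in polynomial time whether a fit exists. We show that this threshold is computationally sharp. For every fixed $\varepsilon\in(0,1)$ the problem is NP-hard on instances with $m\ge 2k-k^{\varepsilon}$. With $2k-\Delta$ samples, $\Delta\ge1$, it can be decided in time $\ell^{O(\Delta)}$ on inputs of size $\ell$, and under the Exponential Time Hypothesis this exponent has the optimal order. For corrupted data, hardness persists with polynomially many samples, with $k^{1-\varepsilon}$ additional terms, and with a residual exceeding the optimum by a factor exponential in the number of samples. Unless NP = RP, it also persists under Gaussian noise. As consequences, the real Waring rank of a binary form and the least order of a real stable partial realization are NP-hard to compute. All hard instances use numbers with polynomially many digits.

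**Keywords** Minimal cardinality, exponential fitting, Prony's method, real rank, NP-hardness

## 1 Introduction

Decay and relaxation measurements lead to the problem of representing equally spaced samples by a small number of real exponentials:

$$b_i=\sum_{j=1}^{k}x_jz_j^{\,i},\qquad i=0,\dots,m-1. \tag{1}$$

We call the right side a *$k$-term sum*. The amplitudes $x_j$ are arbitrary real numbers, possibly zero. A term decays exponentially when its *node* $z_j$ lies in $(0,1)$. For corrupted samples one trades residual against parsimony:

$$\min\ (1-\lambda)\|Ax-b\|_1+\lambda\,\mathrm{card}(x),\qquad A_{ij}=z_j^{\,i}. \tag{2}$$

Bradley, Mangasarian and Rosen [4] proposed a successive linearization method for objectives of this kind. They tested it on a sum of three exponentials, using ten candidate rates that included the true ones. To explain the difficulty of the problem they pointed to the NP-hardness of finding sparse solutions of general linear systems [1], see also [18].

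That result does not apply to the problem behind their experiment, in which the nodes are unknown. With free nodes the dictionary is one fixed curve, and there is no matrix into which a combinatorial instance can be written. Several classical facts suggest that this problem might be tractable. Prony's method [20] solves (1) when $m\ge2k$. If complex nodes are allowed, Sylvester's algorithm finds a shortest representation for every $m$ [8], and partial realization theory does the same for linear recurrences [12].

We show that the problem with free real nodes is intractable, and we locate the point at which it becomes so. For rational data and any fixed $\varepsilon\in(0,1)$ we prove the following.

1. Deciding (1) with nodes in $(0,1)$ is NP-hard even when $m\ge2k-k^\varepsilon$. For large fixed $2k-m$, the exponent of the running time is of order $2k-m$. The lower bound on the exponent assumes the Exponential Time Hypothesis (ETH). See Theorems 3.2 and 3.3.
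2. With $2k$ or polynomially more corrupted samples, it is NP-hard to come within an exponential factor of the best $k$-term residual, even using $k+k^{1-\varepsilon}$ terms with real nodes. The analogous estimation problem under Gaussian noise is hard unless NP = RP. See Theorems 4.1 and 4.2.
3. The real rank of a binary form and the least order of a real stable partial realization are NP-hard to compute. See Theorems 4.3 and 4.4.

We know of no earlier hardness result for any of these free-node problems. The closest results concern Reed–Solomon decoding, which is the finite field analogue of (1) with nodes drawn from a prescribed list [13, 10]. There the list carries the combinatorial instance. Lower bounds for sparse least squares, including the recent [16], similarly use the freedom to choose the matrix. Hardness of symmetric tensor rank [22] uses a growing number of variables, whereas a binary form has two.

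On the positive side, there are efficient methods without node separation for nonnegative amplitudes [9], and for Fourier-sparse signals when the output may have many more terms [7]. The accuracy of Prony's method for clustered nodes is analyzed in [15]. It is also known that real exponential approximation can have several local optima [5], that real binary forms have many typical ranks [2, 3], and that minimal partial realizations can be unstable [6].

Our approach is to work with the linear space of polynomials that annihilate the data. We choose the data so that this space consists of the polynomials $UG+VH$, where $G,H$ are under our control and $U,V$ have bounded degree. Near a chosen point $\zeta$ we give $G$ and $H$ a small cluster of zeros. The nearby zeros of $UG+VH$ are then real only if $V(\zeta)/U(\zeta)$ is close to a prescribed finite set. Thus real-rootedness alone forces a discrete choice. Gluing local models in this way is in the spirit of Viro's patchworking [23]. The remaining step, from subset sum to interpolation with a choice of values, follows Goldreich, Rubinfeld and Sudan [11].

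We use the following notation. For a polynomial $F$, $\|F\|$ is the sum of the absolute values of its coefficients. A polynomial is *real-rooted* if it is nonzero, has real coefficients, and has no nonreal zero. For $b\in R^m$, $L_b$ is the linear functional on polynomials of degree less than $m$ with $L_b(z^i)=b_i$. The *size* of rational data is its binary length, and all complexity statements refer to the Turing model. ETH asserts that 3SAT on $n$ variables cannot be decided in time $O(2^{cn})$ for some $c>0$.

## 2 The Real Root Problem

We first recall Prony's criterion. Let $Q$ have degree $k\le m$ and distinct zeros $z_1,\dots,z_k$. Division by $Q$ and Lagrange interpolation show that (1) holds with these nodes if and only if

$$L_b(z^iQ)=0,\qquad 0\le i<m-k. \tag{3}$$

In that case

$$x_j=L_b\Big(\prod_{i\ne j}\frac{z-z_i}{z_j-z_i}\Big). \tag{4}$$

For $K<m$ and $\delta>0$, we call $b$ *$(K,\delta)$-obstructed* if every real-rooted $Q$ of degree at most $K$ satisfies

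$$\max_{0\le i<m-K}|L_b(z^iQ)|\ge\delta\|Q\|.$$

If $f$ is a $K$-term sum with real nodes and $Q=\prod_j(z-z_j)$, then $L_b(z^iQ)=L_{b-f}(z^iQ)$. An obstructed vector therefore satisfies

$$\|f-b\|_\infty\ge\delta\quad\text{for every $K$-term sum $f$ with real nodes.} \tag{5}$$

All our lower bounds follow from the next theorem.

**Theorem 2.1 Encoding of Zero Sums in Samples** *Let $X_1,\dots,X_r$, $r\ge3$, be nonempty finite sets of integers. Let the integers $g\ge0$ and $q\ge1$ be given in unary, and put $D=rg+1$. In polynomial time one can compute integers $k,m$, a rational vector $b\in R^m$ and rationals $0<\delta\le1\le B$ such that*

$$2k-m=D(r-2)+1,\qquad q\le k\le D\sum_{j=1}^r(3q+2|X_j|+3),\qquad k+g<m, \tag{6}$$

*and the following hold.*

*(a) If $\sum_ja_j=0$ for some choice $a_j\in X_j$, then $b$ is a $k$-term sum with nodes in $(0,1)$ and $\|x\|_1\le B$.*

*(b) Otherwise $b$ is $(k+g,\delta)$-obstructed.*

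The proof needs three lemmas. The first produces data with a prescribed space of annihilators.

**Lemma 2.2 Data with Prescribed Annihilators** *Let $G,H$ be coprime rational polynomials, with $G$ monic of degree $N$ and $\deg H<N$. Let $R\ge0$, $0\le g\le N-2$ and $m=2N+R-1$. For $0\le i<m$, let $b_i$ be the coefficient of $z^{N-1}$ in the remainder of $z^iH^{-1}$ modulo $G$. Put $K=N+R+g$. A polynomial $Q$ of degree at most $K$ satisfies $L_b(z^iQ)=0$ for $0\le i<m-K$ if and only if*

$$Q=UG+VH,\qquad \deg U\le R+g,\quad \deg V\le g. \tag{7}$$

**Proof** Let $V$ be the remainder of $QH^{-1}$ modulo $G$. Then $L_b(z^iQ)$ is the coefficient of $z^{N-1}$ in the remainder of $z^iV$. If $V\ne0$, this coefficient is first nonzero at $i=N-1-\deg V$. Since $m-K=N-1-g$, the stated equations hold exactly when $\deg V\le g$. In that case $U=(Q-VH)/G$ is a polynomial of degree at most $R+g$. Conversely, the polynomial $V$ in (7) is the remainder of $QH^{-1}$. $\square$

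A *gadget* is a coprime pair $(\Phi,\Psi)$ of polynomials in $w$, with $\Phi$ monic and $\deg\Psi<\deg\Phi$. We use the cubic gadget

$$\Phi=w^3-w^2-w-1,\qquad\Psi=w^2+1,$$

and, for an open interval $J$ with midpoint $c_J$ and half-length $\rho_J\le1$, the quadratic gadget

$$\Phi=w^2-2c_Jw/\rho_J+1,\qquad\Psi=2w/\rho_J.$$

If $u\Phi+v\Psi$ is to be real-rooted, the first keeps $v/u$ near 1 and the second keeps it out of $J$. We need quantitative versions of both statements.

**Lemma 2.3 Local Tests** *Let $u,v$ be real and not both zero, let $F=u\Phi+v\Psi$, and let $0<\eta\le1/100$. There is an absolute constant $c_0>0$ such that the following hold.*

*(a) For the cubic gadget, if $|v-u|\ge|u|/2$, then $F$ has a zero $w_0$ with $|w_0|\le1/c_0$ and $|F(\mathrm{Re}\,w_0)|\ge c_0(|u|+|v|)$.*

*(b) For the quadratic gadget, if $u\ne0$ and $[v/u-\eta,v/u+\eta]\subset J$, then $F$ has a zero $w_0$ with $|w_0|=1$ and $|F(\mathrm{Re}\,w_0)|\ge\eta|u|$.*

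*(c) Let $u\ne0$. Suppose that $|v/u-1|\le1/5$ in the cubic case, or that $\rho_J+\eta\le|v/u-c_J|\le2$ in the quadratic case. Then $F$ alternates in sign, with $|F|\ge\eta|u|$, at $\deg\Phi+1$ real points. These points have modulus at most $2$ and $4/\rho_J$ respectively.*

**Proof** In the cubic case with $u\ne0$, put $t=v/u-1$. Then

$$F=u(w^3+tw^2-w+t).$$

The discriminant of $F/u$ is $4-44t^2-4t^4$, which is negative for $|t|\ge1/2$. So under the hypothesis of (a), $F$ has a simple nonreal zero $w_0$. If $F$ also vanished at $a=\mathrm{Re}\,w_0$, then $F/u=(w-a)^3+(\mathrm{Im}\,w_0)^2(w-a)$ would be increasing. This contradicts $F'(0)=-u$. If $u=0$, then $w_0=\sqrt{-1}$ is a simple zero and $F(0)=v\ne0$. Simple zeros vary continuously with $(u,v)$. Hence (a) follows by homogeneity and the compactness of $\{|u|+|v|=1,\ |v-u|\ge|u|/2\}$.

For $|t|\le1/5$, the values of $F/u$ at $-2,-\frac12,\frac12,2$ alternate in sign and have modulus at least $1/8$.

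In the quadratic case $F=u(w^2+2tw+1)$, where $t=(v/u-c_J)/\rho_J$. In (b) we have $|t|\le1-\eta$. The zeros then have modulus 1 and real part $-t$, and $F(-t)=u(1-t^2)$. In (c) we have $1+\eta\le|t|\le2/\rho_J$, and $F/u$ takes the values $1,\ 1-t^2,\ 1$ at $0,-t,-2t$. $\square$

The third lemma assembles many gadgets into one pair $G,H$.

**Lemma 2.4 Finite Choices from Real-Rootedness** *Suppose that the following rational data are given:*

- *points $0<\zeta_1<\dots<\zeta_n<1$ and nonzero numbers $\kappa_1,\dots,\kappa_n$;*
- *nonempty finite sets $C_1,\dots,C_n\subset[0.9,1.1]$;*
- *tolerances $0<\eta\le1/100$ and $0<\theta<1$, and integers $d,q\ge1$ in unary.*

*In polynomial time one can compute a rational $\nu\in(0,1)$ and coprime rational polynomials $G,H$, with $G$ monic of degree $N>\deg H$ and $3qn\le N\le\sum_j(3q+2|C_j|+2)$, such that the following hold for real polynomials $U,V$ of degree at most $d$.*

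*(a) Suppose that $\|U\|\le1/\theta$, that $\kappa_j/U(\zeta_j)$ is within $\eta$ of $C_j$ for every $j$, and that $\kappa_1,\dots,\kappa_n$ has at least $\deg U$ sign changes. Then $UG+H$ has $N+\deg U$ distinct zeros in $(0,1)$.*

*(b) Suppose that $\|U\|+\|V\|=1$ and that $\|Q-UG-VH\|\le\nu$ for some real-rooted $Q$. Then for every $j$ there is $c\in C_j$ with*

$$|\kappa_jV(\zeta_j)-c\,U(\zeta_j)|\le3\eta|U(\zeta_j)|+\theta. \tag{8}$$

**Proof** Attach to each $j$ a total of $q$ copies of the cubic gadget. Attach also one quadratic gadget for each component $J$ of

$$\{t\in(0,2):\mathrm{dist}(t,C_j)>2\eta\}.$$

There are at most $|C_j|+1$ components. Number all the gadgets $(\Phi_\alpha,\Psi_\alpha)$ by $\alpha=1,2,\dots$, and let $j(\alpha)$ be the index to which gadget $\alpha$ is attached. Put $n_\alpha=\deg\Phi_\alpha$ and $N=\sum_\alpha n_\alpha$, so that $\alpha\le N/2$. Let $W=2+1/c_0+4/\min_J\rho_J$. This number bounds the zeros of every $\Phi_\alpha$ and all the points in Lemma 2.3.

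For a small rational $\mu>0$ put $\xi_\alpha=\zeta_{j(\alpha)}+\alpha\mu$ and $w_\alpha=(z-\xi_\alpha)/\mu^2$. Define

$$G=\prod_\alpha\mu^{2n_\alpha}\Phi_\alpha(w_\alpha),\qquad \frac HG=\sum_\alpha\kappa_{j(\alpha)}\frac{\Psi_\alpha(w_\alpha)}{\Phi_\alpha(w_\alpha)}. \tag{9}$$

Let $\ell$ be the size of the input. In this proof $O(\mu)$ denotes a quantity of modulus at most $\Gamma\mu$ whenever $\mu\le1/\Gamma$, where $\Gamma=2^{\ell^{O(1)}}$ does not depend on $\mu$, $U$ or $V$. The numbers $N,d,W,|\kappa_j|^{\pm1},1/\eta,1/\theta$, the gadget coefficients, and the reciprocals of the gaps between $0,\zeta_1,\dots,\zeta_n,1$ all have bounds of this form. Consequently every smallness requirement below is met by $\mu=2^{-\ell^c}$ for a large absolute constant $c$, and (9) can be computed in polynomial time. Set $\nu=\mu^{2N+1}$.

The discs $|z-\xi_\alpha|\le W\mu^2$ lie in the unit disc and are at mutual distance at least $\mu/2$. Disc $\alpha$ contains the zeros of the $\alpha$th factor of $G$. At such a zero exactly one term of $H$ is nonzero, because $\Phi_\alpha$ and $\Psi_\alpha$ are coprime. Thus $G$ and $H$ are coprime.

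We next estimate $UG+VH$ on disc $\alpha$. Write $j=j(\alpha)$ and $z=\xi_\alpha+\mu^2w$ with $|w|\le W$. Let $G_\alpha$ be $G$ with its $\alpha$th factor removed. We have three estimates.

- For $\alpha'\ne\alpha$ we have $|w_{\alpha'}|\ge1/(2\mu)$, so the corresponding term of $H/G$ is $O(\mu)$.
- The ratio $G_\alpha(z)/G_\alpha(\xi_\alpha)$ is a product of fewer than $N$ factors, each within $2W\mu$ of 1. It therefore equals $1+O(\mu)$.
- We have $|U(z)-U(\zeta_j)|\le dN\mu\|U\|$, and similarly for $V$.

Together they give

$$(UG+VH)(z)=\gamma_\alpha\big[F_\alpha(w)+O(\mu)(\|U\|+\|V\|)\big], \tag{10}$$

where

$$F_\alpha=u\Phi_\alpha+v\Psi_\alpha,\qquad u=U(\zeta_j),\qquad v=\kappa_jV(\zeta_j).$$

The factor $\gamma_\alpha=\mu^{2n_\alpha}G_\alpha(\xi_\alpha)$ is real and satisfies $|\gamma_\alpha|\ge\mu^{2N}$.

To prove (a), take $V=1$. Then $u$ has the sign of $\kappa_j$ and $|u|\ge|\kappa_j|/2$. The ratio $v/u$ is within $\eta$ of $C_j$, so Lemma 2.3(c) applies to every gadget attached to $j$. By (10), $UG+H$ has $n_\alpha$ distinct real zeros in disc $\alpha$. These lie in $(\zeta_j,\zeta_j+N\mu)$, and there are $N$ of them in all.

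Every point of $[\zeta_j+N\mu,\zeta_{j+1}]$ is at distance at least $\mu$ from all the $\xi_\alpha$. On this interval $G$ has no zero and $H/G=O(\mu)$. Hence $U+H/G$ has the signs of $\kappa_j$ and $\kappa_{j+1}$ at the two endpoints. Each sign change of the $\kappa_j$ thus supplies a further zero, which proves (a).

To prove (b), note that by the choice of $\nu$, (10) remains true with $Q(z)$ on the left. A real-rooted polynomial satisfies $|Q(\mathrm{Re}\,z)|\le|Q(z)|$, as one sees factor by factor. Therefore

$$F_\alpha(w_0)=0,\ |w_0|\le W\quad\Longrightarrow\quad F_\alpha(\mathrm{Re}\,w_0)=O(\mu). \tag{11}$$

If $u\ne0$ and $v/u$ is within $3\eta$ of $C_j$, then (8) holds. In every other case $|u|+|v|=O(\mu)$, which also gives (8). Indeed, if $|v-u|\ge|u|/2$, this follows from (11) and Lemma 2.3(a). Otherwise $v/u\in(\frac12,\frac32)$, and $[v/u-\eta,v/u+\eta]$ lies in one of the intervals $J$. It then follows from (11) and Lemma 2.3(b). $\square$

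**Proof of Theorem 2.1** We place $D$ copies of an interpolation problem in $D$ small intervals. The copies ensure that $g$ additional terms cannot circumvent all of them.

*Construction.* Put $s=r-2$, $R=Ds$ and $d=R+g$. Let $\beta_j=(-1)^j\binom{r-1}{j-1}$. Numbers $y_1,\dots,y_r$ are the values at $1,\dots,r$ of a polynomial of degree at most $s$ exactly when $\sum_j\beta_jy_j=0$. Let $a_*\ge1$ be the least integer bounding the moduli of all elements of the $X_j$, and define

$$P_0(w)=20a_*\prod_{i=1}^s(2w-2i-1),\qquad y_j(a)=P_0(j)+a/\beta_j\quad(a\in X_j).$$

Then

$$0.95\le\frac{y_j(a)}{P_0(j)}\le1.05,\qquad \sum_j\beta_jy_j(a_j)=\sum_ja_j. \tag{12}$$

Let $Y=\max_{j,a}|y_j(a)|\ge1$, and set

$$\eta=\frac{2^{-r}}{100Y},\qquad\rho=\frac1{2D+2},\qquad\tau=\frac{\eta\rho}{8dr},\qquad\Lambda=(\tau/6)^d.$$

Since $\tau r/\rho=\eta/(8d)$, any product $\Pi$ of at most $d$ complex factors, each within $\tau r/\rho$ of 1, satisfies

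$$|\Pi^{\pm1}-1|\le\eta/2. \tag{13}$$

For $1\le l\le D$ and $1\le j\le r$ define

$$o_l=\frac l{D+1},\qquad\pi_l=\tau^s\prod_{l'\ne l}(o_l-o_{l'})^s,$$

$$\zeta_{lj}=o_l+\tau j,\qquad\kappa_{lj}=\pi_lP_0(j),\qquad C_{lj}=\Big\{\frac{P_0(j)}{y_j(a)}:a\in X_j\Big\}.$$

Note that $0<|\pi_l|\le1$. Apply Lemma 2.4 to these $Dr$ points with

$$\theta=\frac{\eta\Lambda\min_l|\pi_l|}{6Y},$$

and apply Lemma 2.2 to the resulting $G,H$. Put $k=N+R$. Then (6) holds, and the construction takes polynomial time.

*Part (a).* Suppose that $\sum_ja_j=0$. By (12) there is a polynomial $P$ of degree at most $s$ with $P(j)=y_j(a_j)$. These values have $s$ sign changes, so $P=P_s\prod_{i=1}^s(w-w_i)$ with all $w_i\in(1,r)$. Taking an $s$th difference gives $|P_s|\le2^sY$. Let

$$U(z)=P_s\prod_{l=1}^D\prod_{i=1}^s(z-o_l-\tau w_i)=P_s^{1-D}\prod_{l=1}^D\tau^sP\Big(\frac{z-o_l}\tau\Big).$$

Then $\deg U=R$ and $\|U\|\le2^{R+s}Y\le1/\theta$. Also $U(\zeta_{lj})=\pi_ly_j(a_j)\Pi$ with $\Pi$ as in (13). Hence $\kappa_{lj}/U(\zeta_{lj})$ is within $\eta$ of $C_{lj}$. The numbers $\kappa_{lj}$ have $s$ sign changes for each $l$.

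By Lemma 2.4(a), $Q=UG+H$ has $k$ distinct zeros in $(0,1)$. By Lemma 2.2 with $g=0$ it satisfies (3), so $b$ is a $k$-term sum.

The polynomial $Q$ is rational and has polynomial size, uniformly in the choice of the $a_j$. Distinct zeros of a squarefree integer polynomial $F$ of degree $k$ are at least $k^{-(k+2)/2}\|F\|^{1-k}$ apart [17]. Formula (4) therefore gives a computable bound $B$ of polynomial size.

*Part (b).* Let $\mathcal H$ be the matrix of the map $Q\mapsto(L_b(z^iQ))_{i<m-k-g}$ on polynomials of degree at most $k+g$. By inverting a maximal nonsingular submatrix we can compute $\Gamma_1\ge1$ such that every $Q$ is within $\Gamma_1\|\mathcal HQ\|_\infty$ of $\ker\mathcal H$. Put $\Gamma_2=\max(\|G\|,\|H\|)$ and $\delta=\nu/(2\Gamma_1\Gamma_2)$.

Suppose that $b$ is not $(k+g,\delta)$-obstructed. We shall find a choice with sum zero. Some real-rooted $Q$ with $\|Q\|=1$ is within $\nu/(2\Gamma_2)\le1/2$ of a polynomial of the form (7). It follows that $\|U\|+\|V\|\ge1/(2\Gamma_2)$. After rescaling, $\|U\|+\|V\|=1$ and Lemma 2.4(b) applies.

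The discs $|z-o_l|<\rho$ are disjoint. Call a disc bad if it contains a zero of $V$ or more than $s$ zeros of $U$, counted with multiplicity. For this purpose the zero polynomial is regarded as having no zeros. The number of bad discs is at most

$$g+\frac{Ds+g}{s+1}=\frac{Ds+D-1}{s+1}<D.$$

Fix a disc $l$ that is not bad. Write $\zeta_j=\zeta_{lj}$, $\pi=\pi_l$, $v=V(o_l)$ and $u_*=\max_j|U(\zeta_j)|$. In the factorization of $U$, replace each linear factor whose zero lies outside the disc by its value at $o_l$. This gives a polynomial $\tilde U$ of degree at most $s$. By (13),

$$|\tilde U(\zeta_j)-U(\zeta_j)|\le\eta u_*/2,\qquad|V(\zeta_j)-v|\le\eta|v|/2. \tag{14}$$

We need a lower bound on these values. If $z\in[0,1]$ is at distance at least $\tau/2$ from a complex number $z'$, then $1+|z'|\le(6/\tau)|z-z'|$. Thus $|F(z)|\ge\Lambda\|F\|$ whenever $\deg F\le d$ and all zeros of $F$ are that far from $z$. This applies to $V$ at $o_l$. Since $r>s$, it also applies to $U$ at one of the $\zeta_j$. Consequently

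$$u_*+|v|\ge\Lambda. \tag{15}$$

By (8) and (12) there are $a_j\in X_j$ such that, with $y_j=y_j(a_j)$,

$$|\pi y_jV(\zeta_j)-U(\zeta_j)|\le4\eta u_*+2\theta. \tag{16}$$

Inequalities (14) and (16) give $u_*\le2Y|\pi v|+3\theta$. Then (15) gives $|v|\ge\Lambda/(6Y)$. Hence $\theta\le\eta|\pi v|$ and $u_*\le3Y|\pi v|$. Using (14) and (16) again,

$$|\tilde U(\zeta_j)-\pi vy_j|\le16\eta Y|\pi v|.$$

The $\zeta_j$ are equally spaced and $\deg\tilde U\le s$, so $\sum_j\beta_j\tilde U(\zeta_j)=0$. By (12),

$$\Big|\sum_ja_j\Big|=\Big|\sum_j\beta_jy_j\Big|\le2^{r-1}\cdot16\eta Y<1.$$

The sum is an integer, so it is zero. $\square$

## 3 The Exact Fitting Algorithm

Let $\Delta=2k-m$ be the number of samples by which the data fall short of Prony's requirement. The next algorithm combines criterion (3) with real quantifier elimination. We then show that its dependence on $\Delta$ is optimal in order under ETH.

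**Algorithm 3.1 Exact Fitting** *Let a rational $b\in R^m$ and an integer $k\ge1$ be given. If $k\ge m$, accept. Otherwise form the matrix $(b_{i+j})$, $0\le i<m-k$, $0\le j\le k$, and identify polynomials with their coefficient vectors.*

1. *If the rows are dependent, find a nonzero polynomial $Q$ of least degree in the left null space. Accept if and only if $\deg Q\le k$, all zeros of $Q$ are simple and lie in $(0,1)$, and $L_b(z^iQ)=0$ for $0\le i<m-\deg Q$.*
2. *If the rows are independent, accept if and only if the right null space contains a polynomial of degree $k$ whose zeros are simple and lie in $(0,1)$.*

**Theorem 3.2 Running Time** *On an input of size $\ell$, Algorithm 3.1 decides whether $b$ is a $k$-term sum with nodes in $(0,1)$, and can be carried out in time $\ell^{O(1+\max(\Delta,0))}$.*

**Proof** The case $k\ge m$ follows from the invertibility of Vandermonde matrices. In both other cases, acceptance implies a representation by (3).

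Conversely, suppose that a representation exists, with distinct nodes and nonzero amplitudes. A polynomial $Q$ of degree less than $m-k$ is in the left null space exactly when $\sum_jx_jQ(z_j)z_j^i=0$ for $0\le i\le k$. This means that $Q$ vanishes at every node. So Step 1, if it applies, finds the node polynomial and accepts. In Step 2, add nodes with zero amplitude until there are $k$, and use (3).

Step 1 takes polynomial time, using Sturm sequences. In Step 2 the null space has dimension $\Delta+1$. The test is a first-order sentence over the reals. It has $\Delta+1$ existential variables for $Q$, followed by two universal variables for a complex zero of $Q$. It involves a bounded number of polynomials, each of degree at most $k+1$. By [21], a sentence with two quantifier blocks of sizes $n_1,n_2$ and a bounded number of polynomials of degree at most $d\ge2$ can be decided in time $d^{O(n_1n_2)}$ times a polynomial in the coefficient size. $\square$

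**Theorem 3.3 Sharpness of Prony's Threshold** *Fix $\varepsilon\in(0,1)$, and consider the problem of deciding whether a rational $b\in R^m$ is a $k$-term sum with nodes in $(0,1)$.*

*(a) The problem is NP-hard on instances with $m\ge2k-k^\varepsilon$.*

*(b) With no restriction on $m$, it is NP-hard to distinguish such sums from vectors that need more than $k+k^{1-\varepsilon}$ terms even with arbitrary real nodes.*

*(c) Under ETH there is $c>0$ such that, for every sufficiently large fixed $\Delta$, no algorithm decides the instances with $2k-m=\Delta$ in time $O(\ell^{c\Delta})$.*

**Proof** Take a subset sum instance with items $t_1,\dots,t_n$ and target $t$. Put $X_j=\{0,t_j\}$ and $X_{n+1}=\{-t\}$. Append copies of $\{0\}$ so that $r$ is even and at least 4.

For (a), apply Theorem 2.1 with $g=0$ and $q=r^{\lceil1/\varepsilon\rceil}$. Then $2k-m=r-1\le k^\varepsilon$, and (5) applies to the negative instances.

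For (b), take $q=1$ and $g=(20r^2)^{\lceil1/\varepsilon\rceil}$. By (6), $k\le10rD\le20r^2g\le g^{1+\varepsilon}$. Hence $g\ge k^{1-\varepsilon}$.

For (c) we use a grouping argument familiar from lower bounds for $r$-SUM [19]. By the sparsification lemma [14] and the standard reduction from 3SAT, ETH gives $c_1>0$ such that subset sum with $n$ items of $O(n)$ digits cannot be decided in time $O(2^{c_1n})$. Fix $r=\Delta+1$ and split the items into $r$ nearly equal groups. Let $X_j$ be the set of subset sums of group $j$, and subtract $t$ from the elements of $X_1$.

With $g=0$ and $q=1$, Theorem 2.1 produces an instance with $2k-m=\Delta$ in time $2^{c_2n/r}n^{O(1)}$, where $c_2$ is absolute. An algorithm running in time $O(\ell^{c\Delta})$ would then decide subset sum in time $(2^{c_2n/r}+2^{cc_2n})$ times a polynomial in $n$. This is impossible for $c=c_1/(2c_2)$ and $r>2c_2/c_1$. $\square$

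We call the instances built for part (b) the *gap instances*. They have $g\ge k^{1-\varepsilon}$, and $m<2k$ is odd.

## 4 Applications

Throughout this section $\varepsilon\in(0,1)$ is fixed.

### 4.1 Corrupted Samples

For exact data, $2k$ samples remove the difficulty. For corrupted data no polynomial number of samples does.

**Theorem 4.1 Hardness of Least Norm Fitting** *Fix an integer $c\ge1$. Given $k$, a rational $\omega>0$ and a rational $y\in R^M$ with $M=2k^c$, it is NP-hard to distinguish the following cases.*

*(a) Some $k$-term sum $f$ with nodes in $(0,1)$ has $\|f-y\|_1\le\omega$.*

*(b) Every sum $f$ of at most $k+k^{1-\varepsilon}$ terms with real nodes has $\|f-y\|_\infty\ge2^{M^c}\omega$.*

**Proof** Start from a gap instance. Let $\Theta\ge1$ be any integer of polynomial size, and set

$$\gamma=\frac{\delta}{4^MB\Theta},\qquad\omega=2^MB\gamma^m,\qquad y_t=\sum_{i<m}\binom ti(-\gamma)^ib_i,\quad0\le t<M.$$

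In case (a) of Theorem 2.1, put $f_t=\sum_jx_j(1-\gamma z_j)^t$. Its nodes lie in $(0,1)$. The binomial theorem gives $|f_t-y_t|\le2^tB\gamma^m$, so $\|f-y\|_1\le\omega$.

In case (b), any sum of at most $k+g$ terms with real nodes can be written as $f_t=\sum_jx_j(1-\gamma z_j)^t$ with real $z_j$. For $i<m$, the $i$th forward difference of $f-y$ at $t=0$ equals

$$(-\gamma)^i\Big(\sum_jx_jz_j^i-b_i\Big).$$

Its modulus is at most $2^i\|f-y\|_\infty$. By (5),

$$\|f-y\|_\infty\ge2^{-m}\gamma^{m-1}\delta\ge\Theta\omega.$$

Now take $\Theta=2^{M^c}$. $\square$

Every $p$-norm lies between the two norms in the theorem, so least squares fitting is included. The theorem also covers the parametric problem (2) with data $y$ and free nodes. With $\lambda/(1-\lambda)=\omega$, its optimal value is at most $\lambda(k+1)$ in case (a), and exceeds $\lambda(k+k^{1-\varepsilon})$ in case (b).

The experiments in [4] add Gaussian noise to a true exponential sum and measure the distance from the fit to the true signal. Hardness persists in that model. We assume that observations are rounded to a number of binary places that is polynomial in $M$ and in the size of the noise level $\sigma$.

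**Theorem 4.2 Hardness under Gaussian Noise** *Fix an integer $c\ge1$ and let $M=2k^c$. Suppose that a randomized polynomial-time algorithm receives $k$, a rational $\sigma>0$ and $f+p$, where $f\in R^M$ is a $k$-term sum with nodes in $(0,1)$ and $p\sim N(0,\sigma^2I)$. Suppose that for all such $f$ and $\sigma$, with probability at least $2/3$, it returns rational nodes and amplitudes of a sum $\hat f$ with at most $k+k^{1-\varepsilon}$ terms and*

$$\|\hat f-f\|_1\le2^{M^c}\sigma.$$

*Then NP = RP.*

**Proof** Use the preceding construction with $\Theta=12\cdot2^{M^c}$, and put $\sigma=10\omega$. Run the algorithm on $y+p$ for its allotted time. Accept if it returns at most $k+g$ terms with $\|\hat f-y\|_\infty<\Theta\omega$. A negative instance is never accepted.

For a positive instance, the laws of $y+p$ and $f+p$ have total variation distance at most $\|y-f\|_2/(2\sigma)\le1/20$. The rounded observations can be sampled in polynomial time within a further distance $1/20$. So with probability greater than $1/2$ the output has at most $k+g$ terms and satisfies $\|\hat f-y\|_1\le(10\cdot2^{M^c}+1)\omega<\Theta\omega$. Thus subset sum is in RP. $\square$

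The obstacle is purely computational. By the triangle inequality, a nearly optimal $k$-term fit to $f+p$ has $\|\hat f-f\|_1\le2\|p\|_1+\sigma$, which is of order $M\sigma$.

### 4.2 Binary Forms and Fourier Data

The *real rank* of a real binary form of degree $d$ is the least number of terms in a representation $\sum_jx_j(\alpha_jX+\beta_jY)^d$ with real parameters. Its *real border rank* is the least $K$ for which the form is a limit of forms of real rank at most $K$.

**Theorem 4.3 Hardness of Real Rank** *For a binary form given by its list of rational coefficients, it is NP-hard to distinguish real rank at most $k$ from real border rank greater than $k+k^{1-\varepsilon}$. In particular both ranks are NP-hard to compute. The same gap is NP-hard for the least number of atoms of a signed measure on the circle with prescribed rational cosine and sine moments up to a given order.*

**Proof** Given a gap instance, put $d=m-1$ and $F=\sum_i\binom dib_iX^{d-i}Y^i$. Then (1) is equivalent to $F=\sum_jx_j(X+z_jY)^d$. A positive instance therefore has real rank at most $k$. A multiple of $Y^d$ is a limit of terms $x(X+zY)^d$. So by (5), a negative instance has real border rank greater than $k+g$.

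Since $d$ is even, the functions $\cos^{d-i}(\phi/2)\sin^i(\phi/2)$, $0\le i\le d$, form a basis of the trigonometric polynomials of degree at most $d/2$. The change to the usual basis is rational and computable in polynomial time. Real representations of $F$ correspond to finitely supported signed measures whose integrals against these functions are the $b_i$. $\square$

### 4.3 Stable Partial Realizations

One might hope to regain tractability by allowing oscillating terms and requiring only decay. The *stable order* of $h\in R^n$ is the least degree of a monic real polynomial $S$, with all zeros in the open unit disc, such that $L_h(z^iS)=0$ for $0\le i<n-\deg S$. Equivalently, it is the least dimension of a real asymptotically stable linear system whose first $n$ Markov parameters are $h$. Without the stability requirement this dimension is computable in polynomial time [12].

**Theorem 4.4 Hardness of Stable Order** *For rational sequences it is NP-hard to distinguish stable order at most $2k$ from stable order at least $2k+2k^{1-\varepsilon}$.*

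**Proof** Take a gap instance and put $K=k+g$. Let $T_t$ be the Chebyshev polynomials, and set $c_t=L_b(T_{|t|})$ for $|t|<m$. Put

$$\delta'=\frac\delta{4^{K+1}},\qquad\vartheta=1-\frac{\delta'}{2m(1+\|c\|_\infty)},\qquad h_i=\vartheta^ic_{i-m+1},\quad0\le i\le2m-2.$$

Then $|h_i-c_{i-m+1}|\le\delta'$.

For a positive instance write $z_j=\cos\phi_j$. Then $c_t=\sum_jx_j\cos t\phi_j$, so $h$ is annihilated by $\prod_j(z^2-2\vartheta z_jz+\vartheta^2)$. This polynomial has degree $2k$ and its zeros have modulus $\vartheta<1$.

For a negative instance, suppose that the stable order is less than $2K$. Multiplying by a positive power of $z$, we obtain a stable monic annihilator $S$ of degree $2K$ with $S(0)=0$. Its zeros lie in the unit disc, so $\|S\|\le4^K$. Let $S^*(z)=z^{2K}S(1/z)$. We have $|S|<|S^*|$ inside the unit circle and $|S|>|S^*|$ outside it. So $S+S^*$ is a monic palindromic polynomial with all its zeros on the circle. Hence

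$$z^{-K}(S+S^*)=Q\Big(\frac{z+z^{-1}}2\Big),$$

where $Q$ is real-rooted of degree $K$ with leading coefficient $2^K$.

Define a functional on Laurent polynomials by $\mathcal L(z^t)=c_t$ for $|t|<m$. It is invariant under $z\mapsto1/z$, and $\mathcal L\big(F(\frac{z+z^{-1}}2)\big)=L_b(F)$ when $\deg F<m$. Since $S$ annihilates $h$,

$$|\mathcal L(z^{t-K}S)|\le4^K\delta',\qquad|t|<m-K.$$

By invariance the same bound holds for $S^*$. For $0\le i<m-K$, the number $L_b(z^iQ)$ is a convex combination of the numbers $\mathcal L(z^{t-K}(S+S^*))$ with $|t|\le i$. Thus $|L_b(z^iQ)|\le2\cdot4^K\delta'<\delta\|Q\|$. This contradicts the fact that $b$ is $(K,\delta)$-obstructed. $\square$

### 4.4 Observations

1. The results assume no candidate list of nodes. They therefore apply to any polynomial-time method that returns a short real exponential sum, whether it works on a grid or moves the nodes continuously.
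2. The hard instances have tightly clustered nodes and numbers with polynomially many digits. In Theorem 4.2 the noise level is exponentially small. We do not prove strong NP-hardness, or hardness for well separated nodes.
3. The gap $k^{1-\varepsilon}$ in the number of terms is additive. Our results do not exclude a polynomial-time method that uses $(1+\varepsilon)k$ terms.
4. Algorithm 3.1 relies on equal spacing. We do not determine the complexity of exact recovery from $2k$ unequally spaced samples.

## 5 Conclusion

Finding the fewest real exponentials that explain equally spaced rational data is NP-hard, even though the rates are free and the dictionary never changes. The requirement that the nodes be real is by itself enough to force independent discrete choices. For exact data, the exponent of the running time grows linearly with the number of samples missing from Prony's $2k$, and under ETH this growth is unavoidable. For corrupted data, polynomially many samples do not remove the hardness. The same construction shows that Sylvester's algorithm has no polynomial-time counterpart for real rank, and minimal partial realization has none for stable systems, unless P = NP.

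## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

[2] G. Blekherman. Typical real ranks of binary forms. *Foundations of Computational Mathematics*, 15:793–798, 2015.

[3] G. Blekherman and R. Sinn. Real rank with respect to varieties. *Linear Algebra and its Applications*, 505:344–360, 2016.

[4] P. S. Bradley, O. L. Mangasarian, and J. B. Rosen. Parsimonious least norm approximation. *Computational Optimization and Applications*, 11:5–21, 1998.

[5] D. Braess. *Nonlinear Approximation Theory*. Springer, Berlin, 1986.

[6] C. I. Byrnes and A. Lindquist. The stability and instability of partial realizations. *Systems & Control Letters*, 2:99–105, 1982.

[7] X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. arXiv:1609.01361, 2016.

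[8] G. Comas and M. Seiguer. On the rank of a binary form. *Foundations of Computational Mathematics*, 11:65–78, 2011.

[9] Z. Fan and J. Li. Efficient algorithms for sparse moment problems without separation. arXiv:2207.13008, 2022.

[10] V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing*, 47:1547–1584, 2018.

[11] O. Goldreich, R. Rubinfeld, and M. Sudan. Learning polynomials with queries: the highly noisy case. *SIAM Journal on Discrete Mathematics*, 13:535–570, 2000.

[12] W. B. Gragg and A. Lindquist. On the partial realization problem. *Linear Algebra and its Applications*, 50:277–319, 1983.

[13] V. Guruswami and A. Vardy. Maximum-likelihood decoding of Reed–Solomon codes is NP-hard. *IEEE Transactions on Information Theory*, 51:2249–2256, 2005.

[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

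[15] R. Katz, N. Diab, and D. Batenkov. On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents. arXiv:2302.05883, 2023.

[16] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[17] K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Mathematical Journal*, 11:257–262, 1964.

[18] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234, 1995.

[19] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of the 21st ACM–SIAM Symposium on Discrete Algorithms*, pages 1065–1075, 2010.

[20] R. de Prony. Essai expérimental et analytique. *Journal de l'École Polytechnique*, 1:24–76, 1795.

[21] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13:255–299, 1992.

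[22] Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.

[23] O. Viro. Patchworking real algebraic varieties. arXiv:math/0611382, 2006.
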